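\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\lex}{\leq_{\mathrm{Rlex}}}
\newcommand{\gex}{\geq_{\mathrm{Rlex}}}
\newcommand{\tail}{\preccurlyeq_{\mathrm{tail}}}
\DeclareMathOperator{\supp}{supp}

\title{Generic Lexicographically-Ordered Games\\[4pt]
\large A Short Proof that All Nash Equilibria Are Pure\\ When Payoffs Have at Least Two Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thesis \cite{Bue21} considers bimatrix games whose payoffs are lexicographically ordered vectors in $\R^m$, $m\geq 2$, with entries drawn iid from an absolutely continuous distribution. Its main theorem says that almost surely such a game has no non-pure Nash equilibrium, and that the game has an equilibrium with the same probability as its highest-priority coordinate has a pure one.

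This paper gives a short, self-contained proof: a non-pure equilibrium forces one of finitely many determinants in the payoffs to vanish. No theory of non-degenerate games is needed, and the entries only have to be independent and atomless.

We subsequently extend the result to any number of players and apply it to tail-ordered games whose payoff distributions live on a fixed finite set of at least three non-negative numbers. We also give a closed-form example for the known fact that the tail order is not total on the distributions on $[a,b]$, $0\leq a<b$.
\end{abstract}

\section{Introduction}

A player who fears rare disasters may care about the whole distribution of an outcome, and not only about its mean. \emph{Distribution-valued games}, introduced by Rass \cite{Ras15}, model this by taking probability distributions as payoffs and comparing them by their high moments. Bürgin \cite{Bue21} calls this comparison the \emph{tail order}. On a fixed finite set of non-negative outcomes, it is a lexicographic order on the probability masses.

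Nash's existence theorem fails for such preferences. The analysis in \cite{Bue21} culminates in its Theorem~4.51, which shows that allowing the players to randomize almost never produces an equilibrium. The proof there first solves the real-valued game given by the most important coordinate, and then tests its equilibria against the other coordinates. It needs a characterization of equilibria by projected subgames (Lemma~4.41, Theorem~4.47, Corollaries~4.48 and~4.49), and the uniqueness of an equilibrium with given supports in a non-degenerate game. It also needs that random games are almost surely non-degenerate, which is stated without proof.

Our proof avoids all of these by treating the coordinates together and looking at only one player, the one with the larger support. If this player mixes $r\geq2$ strategies, indifference between them imposes at least $2(r-1)\geq r$ homogeneous linear equations on the at most $r$ probabilities of the opponent. So a determinant vanishes, and this has probability zero.

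The main contribution is this proof (Section~\ref{sec:main}), whose only tool is a standard lemma on polynomials, proved in Section~\ref{sec:prelim}. The remaining sections are not needed for it. Section~\ref{sec:many} treats any number of players, and Section~\ref{sec:tailgames} transfers the results to tail-ordered games. Section~\ref{sec:total} gives a short proof of the other principal finding of \cite{Bue21}, that distributions with bounded non-negative support can be incomparable.

\subsubsection*{Related Work}

The closest work is \cite{Bue21}, which contains the only earlier proof of its Theorem~4.51 that we know of. That games with non-Archimedean utilities can lack equilibria goes back to Fishburn \cite{Fis72}. Examples for the tail order appear in \cite{BEW21,RKS21}, and Lahiri \cite{Lah26} characterizes lexicographic equilibria for payoffs in $\R^2$.

Counting equations and unknowns on a fixed support is a classical way to study generic games, see Harsanyi \cite{Har73}. Closest in spirit is the proof by Braggion, Gatti, Lucchetti and Sandholm \cite{BGLS15} that strong Nash equilibria are generically pure, a result going back to Dubey \cite{Dub86}. Their surplus equations come from Pareto efficiency, while ours come from the additional payoff coordinates. Equality of the payoff vectors across a support is also used in \cite{RRNR21}, for multi-objective games with strictly convex utilities.

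The incomparable distributions in \cite[Examples~4.33 and~4.34]{Bue21} come from a recursive construction due to Epperlein. Bürgin, Epperlein and Wirth \cite{BEW21} obtained examples with smooth densities, and even with unimodal ones, which we do not treat. Section~\ref{sec:total} keeps Epperlein's idea of masses that approach the right endpoint in turns, and replaces the recursion by a formula.

\section{Mathematical Preliminaries}\label{sec:prelim}

A real random variable is \emph{atomless} if it takes each single value with probability zero. Absolutely continuous random variables are atomless. Probability spaces are taken to be complete, so that subsets of null events are events.

\begin{defn}
A random vector $X$ in $\R^d$ is \emph{generic} if for every non-zero real polynomial $p$ in $d$ variables, $p(X)\neq0$ almost surely.
\end{defn}

\begin{lemma}\label{lem:generic}
If the coordinates of $X$ are independent and atomless, or if $X$ has a Lebesgue density, then $X$ is generic.
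\end{lemma}

\begin{proof}
In the first case we use induction on $d$, the case $d=0$ being trivial. As a polynomial in its last variable, $p$ has a non-zero coefficient $q$, and $q(X_1,\dots,X_{d-1})\neq0$ almost surely. Whenever this holds, $p(X_1,\dots,X_{d-1},\cdot\,)$ has finitely many roots. By Fubini's theorem, $X_d$ almost surely avoids them.

Applied to independent normal variables, this shows that the zero set of $p$ is a Lebesgue null set, which gives the second case.
\end{proof}

\section{Nash Equilibria in Lexicographically-Ordered Games}

We use the model of \cite{Bue21}. For $v,w\in\R^m$, write $v\lex w$ if $v=w$, or if $v_c<w_c$ for the highest index $c$ at which the two vectors differ.

\begin{defn}
An \emph{$m$-dimensional bimatrix game} $G=(A,B)$ consists of two matrices $A=(a_{ij})$ and $B=(b_{ij})$ of the same size, with $a_{ij},b_{ij}\in\R^m$. By their \emph{entries} we mean the real coordinates of these vectors. Player~1 chooses a probability vector $x$ on the rows, player~2 chooses a probability vector $y$ on the columns, and their payoffs are
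\[
u_1(x,y)=\sum_{i,j}x_iy_j\,a_{ij},\qquad u_2(x,y)=\sum_{i,j}x_iy_j\,b_{ij}.
\]
The profile $(x,y)$ is a \emph{Nash equilibrium} if $u_1(x',y)\lex u_1(x,y)$ and $u_2(x,y')\lex u_2(x,y)$ for all $x',y'$. It is \emph{pure} if both supports $\supp x=\{i: x_i>0\}$ and $\supp y=\{j:y_j>0\}$ are singletons. We identify a row or column with the strategy concentrated on it. The real-valued game $G_m$ is obtained by keeping only the last coordinate of every payoff.
\end{defn}

\begin{ex}
In \cite[Example~4.40]{Bue21}, player~1 has the payoffs
\[
A=\begin{pmatrix}(0.1,\,0.8,\,0.1)&(0.1,\,0.7,\,0.2)\\ (0.6,\,0.1,\,0.3)&(0.8,\,0.1,\,0.1)\end{pmatrix}.
\]
For the two rows to give the same payoff against $y$, the third coordinate requires $2y_1-y_2=0$ and the second requires $7y_1+6y_2=0$. This system has non-zero determinant, so no probability vector $y$ solves it. We now show that this obstacle is the typical one.
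\end{ex}

\subsection{Probability of a Nash Equilibrium in the Two-Player Case}\label{sec:main}

By Lemma~\ref{lem:generic}, the hypothesis of the next theorem holds if all entries are drawn iid from an absolutely continuous distribution. In that case, \eqref{eq:exists} and \eqref{eq:nonpure} are the statement of \cite[Theorem~4.51]{Bue21}.

\begin{thm}\label{thm:main}
Let $m\geq2$, and let $G=(A,B)$ be a random $m$-dimensional bimatrix game of fixed size in which each of $A$ and $B$ is generic. Then almost surely, the Nash equilibria of $G$ are exactly the pure Nash equilibria of $G_m$. In particular,
\begin{gather}
\Pr(G\text{ has a Nash equilibrium})=\Pr(G_m\text{ has a pure Nash equilibrium}),\label{eq:exists}\\
\Pr(G\text{ has a non-pure Nash equilibrium})=0.\label{eq:nonpure}
\end{gather}
\end{thm}

\begin{proof}
\emph{Non-pure profiles.} There are finitely many pairs of supports, and the roles of the players are symmetric. So it suffices to fix non-empty sets $I$ of rows and $J$ of columns with $|I|\geq\max(|J|,2)$, and to show that almost surely no equilibrium has these supports.

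Suppose that $(x,y)$ is such an equilibrium. The vectors $r_i=u_1(x,y)-u_1(i,y)$, $i\in I$, satisfy $r_i\gex0$ and $\sum_{i\in I}x_ir_i=0$. Hence they are all zero: otherwise, in the highest coordinate where one of them is non-zero, the sum would be positive. So all rows in $I$ give the same payoff vector against $y$. With $i_0=\min I$, this reads
\begin{equation}\label{eq:system}
\sum_{j\in J}(a_{ij}-a_{i_0j})\,y_j=0\qquad\text{for all } i\in I\setminus\{i_0\}.
\end{equation}
Coordinate by coordinate, these are
\[
m(|I|-1)\geq|I|\geq|J|
\]
homogeneous linear equations in $|J|$ unknowns, with the non-zero solution $(y_j)_{j\in J}$. Therefore the determinant $D$ of the first $|J|$ equations, in some fixed order, vanishes.

Now $D$ is a polynomial in the entries of $A$ that is determined by $I$ and $J$. It is not the zero polynomial: if row $i_0$ of $A$ is set to zero, the coefficients in \eqref{eq:system} are distinct entries of $A$, which can be chosen so that $D$ is the determinant of the identity matrix. As $A$ is generic, $D=0$ has probability zero.

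\emph{Pure profiles.} Since $v\lex w$ implies $v_m\leq w_m$, an equilibrium of $G$ is one of $G_m$. Conversely, by genericity, almost surely no two entries of $A$ are equal, and likewise for $B$. Then any unilateral deviation, pure or mixed, from a pure equilibrium of $G_m$ strictly lowers the last coordinate of the deviating player's payoff. So this profile is an equilibrium of $G$.
\end{proof}

\begin{rem}\label{rem:zerosum}
Nothing is assumed about the dependence between $A$ and $B$. The choice $B=-A$ therefore gives the zero-sum version mentioned in \cite[Remark~4.52]{Bue21}. Players who minimize are covered by negating their payoffs.
\end{rem}

\subsection{Any Number of Players}\label{sec:many}

In a finite $n$-player game, player $k$ receives a payoff $u_k(s)\in\R^m$ at each pure profile $s$. Payoffs extend multilinearly to mixed profiles, and equilibria and $G_m$ are defined as before. We write $s_{-k}$ for the strategies of the players other than $k$. The indifference equations are no longer linear in the probabilities, but they can still be counted. For this we use that a field generated over $\Q$ by $r$ elements has transcendence degree at most $r$ \cite[Chapter~VIII, \S1]{Lan02}.

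\begin{thm}\label{thm:many}
Let $m\geq2$, and let $G$ be a random $n$-player game with fixed finite strategy sets and payoffs in $\R^m$, such that the vector of all its entries is generic. Then almost surely, the Nash equilibria of $G$ are exactly the pure Nash equilibria of $G_m$.
\end{thm}

\begin{proof}
Let $N$ be the number of entries. There are countably many polynomials over $\Q$, so the entries are almost surely algebraically independent over $\Q$. Assume this, and let $\sigma$ be an equilibrium. Pick $s_k\in\supp\sigma_k$ for each $k$, and let $T$ be the set of pairs $(k,t)$ with $t\in\supp\sigma_k\setminus\{s_k\}$. All probabilities in $\sigma$ lie in the field generated by the $|T|$ numbers $\sigma_k(t)$, $(k,t)\in T$.

As in the previous proof, $u_k(t,\sigma_{-k})=u_k(s_k,\sigma_{-k})$ for $(k,t)\in T$. This equation contains the vector $u_k(t,s_{-k})$ with the coefficient $\prod_{l\neq k}\sigma_l(s_l)>0$, and it contains no other vector $u_{k'}(t',s_{-k'})$ with $(k',t')\in T$. Solving for these vectors expresses $m|T|$ entries rationally in terms of the other entries and the $|T|$ probabilities. So all $N$ entries lie in a field generated by $N-m|T|+|T|$ numbers. This gives $N\leq N-(m-1)|T|$, so $T$ is empty and $\sigma$ is pure.

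The argument for pure profiles is unchanged.
\end{proof}

\section{The Stochastic Tail Order}

For a probability measure $P$ with bounded support in $[0,\infty)$, let $M_k(P)=\int x^k\,dP(x)$ be its $k$-th moment.

\begin{defn}
For two such measures, $P\tail Q$ means that $M_k(P)\leq M_k(Q)$ for all sufficiently large integers $k$. A \emph{tail-ordered game} has such measures as payoffs, assigns to mixed profiles the corresponding mixtures, and uses $\tail$ in place of $\lex$.
\end{defn}

\subsection{Nash Equilibria in Tail-Ordered Games}\label{sec:tailgames}

The masses of a distribution sum to one, so the iid model does not literally describe random tail-ordered games. The hypothesis of genericity does cover them. Below, ``almost every'' refers to Lebesgue measure on the product of the simplices of payoff distributions.

\begin{cor}\label{cor:tail}
Fix finitely many players with finite strategy sets, and points $0\leq z_0<\dots<z_m$ with $m\geq2$. In almost every tail-ordered game with payoff distributions on $\{z_0,\dots,z_m\}$, all Nash equilibria are pure.
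\end{cor}

\begin{proof}
The map $\varphi(P)=(P(\{z_1\}),\dots,P(\{z_m\}))$ is injective and respects mixtures. If $P\neq Q$ and $c\geq1$ is the highest index at which $\varphi(P)$ and $\varphi(Q)$ differ, then
\[
z_c^{-k}\bigl(M_k(Q)-M_k(P)\bigr)\longrightarrow \varphi(Q)_c-\varphi(P)_c\neq0\qquad(k\to\infty).
\]
So $P\tail Q$ if and only if $\varphi(P)\lex\varphi(Q)$, and applying $\varphi$ to the payoffs preserves the equilibria. If the payoff distributions are drawn independently and uniformly, the resulting entries have a joint density and are generic by Lemma~\ref{lem:generic}. Now apply Theorem~\ref{thm:main} for two players, or Theorem~\ref{thm:many} in general.
\end{proof}

\begin{rem}
By Remark~\ref{rem:zerosum}, the same holds among two-player zero-sum games, where both players share one matrix of distributions and rank them in opposite ways. The corollary fails for two support points. Then $\varphi$ produces real-valued games, and every game near matching pennies with payoffs $\frac13$ and $\frac23$ has an equilibrium, but no pure one.
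\end{rem}

\subsection{Non-Totality on a Bounded Interval}\label{sec:total}

Two sequences \emph{alternate} if each strictly exceeds the other infinitely often. Distributions with alternating moment sequences are incomparable by $\tail$.

\begin{thm}[{\cite{Bue21,BEW21}}]
Let $0\leq a<b$. There are two probability measures on $[a,b]$ whose moment sequences alternate. They can be chosen both discrete, or both with $C^\infty$ densities.
\end{thm}

\begin{proof}
Choose $\varepsilon>0$ with $be^{-2\varepsilon}>a$, and let $W$ be any random variable with values in $[\varepsilon,2\varepsilon]$. For $j\geq1$ put $k_j=2^{j^2}$ and $w_j=2^{-j^3}$, and let $\mu_j$ be the distribution of $b\,e^{-W/k_j}\in[a,b]$. With normalizing constants $c,c'>0$, define
\[
P=c\sum_{j\text{ even}}w_j\mu_j,\qquad Q=c'\sum_{j\text{ odd}}w_j\mu_j.
\]
The number $b^{-k_n}M_{k_n}(\mu_j)=E(e^{-Wk_n/k_j})$ is at least $e^{-2\varepsilon}$ for $j=n$, at most $\exp(-\varepsilon2^{2n-1})$ for $j<n$, and at most $1$ for $j>n$. So as $n\to\infty$ through the even numbers,
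\[
b^{-k_n}M_{k_n}(P)\geq c\,e^{-2\varepsilon}w_n,\qquad
b^{-k_n}M_{k_n}(Q)\leq\exp(-\varepsilon2^{2n-1})+2c'w_{n+1}=o(w_n).
\]
For odd $n$ the roles of $P$ and $Q$ are exchanged. Hence the moment sequences alternate.

If $W$ is constant, then $P$ and $Q$ are discrete. If $W$ has a density $h\in C^\infty(\R)$, then under $P$ the variable $t=\log(b/x)$ has the compactly supported density
\[
g(t)=c\sum_{j\text{ even}}w_jk_j\,h(k_jt).
\]
This is smooth because $\sum_jw_jk_j^{r}<\infty$ for every $r$. So $P$ has the smooth density $g(\log(b/x))/x$, extended by zero to $x\leq0$, and the same argument applies to $Q$.
\end{proof}

\section{Conclusion}

A player with lexicographic preferences mixes only between strategies that give equal payoffs in every coordinate. With one coordinate, the players together have as many free probabilities as there are indifference equations. With two or more coordinates they have too few, and generic games are left with only their pure equilibria. For two players, one determinant for each pair of supports turns this count into a proof.

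\end{document}
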